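\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathcal B_1}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{f^\dagger}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Regularization without an energy bound]{Expanding neural networks yield regularization without an energy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

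\begin{abstract}
The expanding neural network method of Wang, Zhu and Zhang minimizes the residual of an ill-posed equation over shallow ReLU networks of growing width $n$ and radius $r(n)$, and stops by the discrepancy principle. Its convergence theorem requires a known bound on the Barron norm of the solution. We remove this requirement without adding a penalty: for every continuous injective operator there are unbounded radii for which the method converges, uniformly and in $H^1$, to every Barron solution. For $\theta$-H\"older operators in dimension $d$, we lower the stopping width from $\mathcal O(\delta^{-2/\theta})$ to $\mathcal O(\delta^{-2d/((d+1)\theta)})$ and prove that this exponent is optimal. For operators on the cube that smooth by $a$ derivatives, we determine the width exponent, the convergence rates and the critical growth exponent of the radii in every $L^p$, $2\le p\le\infty$. In particular, uniform convergence holds if $r(n)=o(n^\gamma)$ with $\gamma=(d+3+2a)/(d(d+2a))$. For Bessel potentials and the planar Radon transform, any larger power makes the error unbounded for a generic solution, whatever the expansion rule and the discrepancy parameter.
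\end{abstract}

\maketitle

\section{Introduction}

We consider an operator equation
\begin{equation}\label{eq:problem}
A(f)=g,
\end{equation}
where $\Omega\subset\R^d$ is a bounded domain, $\Y$ is a real Banach space, and $A:L^2(\Omega)\to\Y$ is continuous and possibly nonlinear. The right-hand side is known only through a measurement $g^\delta$ with
\begin{equation}\label{eq:noise}
\|g^\delta-g\|_\Y\le\delta.
\end{equation}
When the inverse of $A$ is discontinuous, a small residual says little about the distance to the exact solution $\fd$. A regularization method must select from the data an element $f^\delta$ that tends to $\fd$ as $\delta\to0$ \cite{EHN}. Here $f^\delta$ will be a two-layer ReLU network.

The approximation power of such networks has been studied in depth. Barron \cite{Barron} obtained the rate $n^{-1/2}$ for $n$ sigmoidal neurons. For ReLU networks this rate holds on the Barron space $\Ba$ of \cite{EMW}, also in the $H^1$ norm \cite{LLMP}. Makovoz \cite{Makovoz} showed that stratified sampling gives faster rates. By the work of Siegel and Xu \cite{SX} and Siegel \cite{Siegel}, the exponent on $\Ba$ can be raised to $(d+3)/(2d)$ in $L^2$ and to $(d+1)/(2d)$ in $H^1$. These results show that a good network exists. They do not decide whether a minimizer of a noisy residual is good.

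Our starting point is the expanding neural network method ENN1 of Wang, Zhu and Zhang \cite{WZZ}. It minimizes the residual over networks with $n$ neurons and outer weights at most $r(n)/n$, and increases $n$ until the residual is at most $\tau\delta$. Their main result \cite[Theorem 3.2]{WZZ} assumes that $A$ is injective and that $r(n)\nearrow B$, where the \emph{energy bound} $B$ is finite and exceeds $\|\fd\|_{\Ba}$. It gives convergence in $C(\overline\Omega)$. If $A$ is locally $\theta$-H\"older with respect to $H^1$, it also bounds the stopping width by $n(\delta)=\mathcal O(\delta^{-2/\theta})$. When no energy bound is known, they add a penalty whose weight is tuned to $\theta$ \cite[Theorem 3.4]{WZZ}, and the later extension to deep networks \cite{ZWZ} uses a penalty of the same kind. Neither of the two theorems gives an error rate. Rates are available for Tikhonov schemes; see \cite[Section 4]{WZZ} and, for spectral Barron spaces, Lu and Math\'e \cite{LM}.

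The case $B=\infty$ is not covered by the classical method of extending compacts \cite{DY}. There the solution lies in one of the compact sets, so the expansion stops at a bounded index. A typical Barron function is not a finite network, and the width and the radius then diverge together. Seidman's example \cite{Seidman} shows that least squares over growing sets can fail even for exact data. This leaves four questions.
\begin{itemize}
\item[(\textbf{Q1}):] Does the unpenalized method converge without an energy bound?
\item[(\textbf{Q2}):] How fast may the radii grow? Can the width regularize by itself?
\item[(\textbf{Q3}):] What is the best exponent in the bound for the stopping width?
\item[(\textbf{Q4}):] How fast does the reconstruction error decay?
\end{itemize}
Theorem \ref{thm:main} allows $B=\infty$, strengthens the convergence and lowers the width exponent. It contains \cite[Theorem 3.2]{WZZ}. Theorem \ref{thm:smooth} gives explicit radii and rates for finitely smoothing operators. Theorems \ref{thm:critical}--\ref{thm:width} show that the exponents are optimal and that the restrictions on the radii cannot be dropped.

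The smaller width in Theorem \ref{thm:main} comes from a known approximation rate. The main new argument is Lemma \ref{lem:fit}, which treats the exact minimizers of the nonconvex problems. If the residual stagnates over many stages, then at one of these stages every minimizer must fit a prescribed component of the noise. The most harmful components are networks with boundedly many distinct neurons, concentrated at a face or a vertex of the cube.

Section \ref{sec:pre} collects the estimates in Barron spaces. Section \ref{sec:enn} contains the convergence theorems and Section \ref{sec:sharp} their converses. Examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} states what remains open.

\section{Preliminaries on Barron spaces}\label{sec:pre}

Let $S=\{\omega=(\bb,c)\in\R^d\times\R:\|\bb\|_1+|c|=1\}$ and $\sigma_\omega(x)=(\bb^Tx+c)_+$. By homogeneity of the ReLU, the Barron norm of \cite{EMW,WZZ} can be written as
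\[
\|f\|_{\Ba}=\inf\Big\{|\nu|(S):\ f=\int_S\sigma_\omega\,d\nu(\omega)\text{ on }\Omega\Big\},
\]
where $\nu$ runs over finite signed measures. Let $\K=\{f:\|f\|_{\Ba}\le1\}$ and $\X=C(\overline\Omega)\cap H^1(\Omega)$. We use the classes
\[
X_{n,r}=\Big\{\sum_{j=1}^nw_j\sigma_{\omega_j}:\max_j|w_j|\le \frac rn\Big\},\qquad
\Sigma_{n,R}=\Big\{\sum_{j=1}^nw_j\sigma_{\omega_j}:\sum_j|w_j|\le R\Big\},
\]
with $\omega_j\in S$. The first is the class of \cite{WZZ}. In the second we allow $R=\infty$, and we call $\sum_j|w_j|$ the \emph{mass} of the network.

We write $\|\cdot\|_p$ for the $L^p$ norm and $\tilde u$ for the extension of $u$ by zero. For $a>0$, the space $H^{-a}(\Omega)$ consists of the restrictions of elements of $H^{-a}(\R^d)$, with the quotient norm. We put $\|u\|_{\tH^{-a}}=\|\tilde u\|_{H^{-a}(\R^d)}$, so that $\|u\|_{H^{-a}(\Omega)}\le\|u\|_{\tH^{-a}}\le\|u\|_2$. Positive constants $c,C$ may change from line to line. Finally, set
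\[
\alpha_s=\frac{d+3-2s}{2d}.
\]
The proofs for this section are in Appendix \ref{app}.

\begin{lemma}\label{lem:basic}
\textup{(i)} The sets $\K$ and $X_{n,r}$ are compact in $\X$, and the networks of mass less than one are dense in $\K$.

\textup{(ii)} $X_{n,r}\subset\Sigma_{n,r}\subset r\K$. Moreover, $\Sigma_{m,R}\subset X_{n,r}$ whenever $m+nR/r\le n$.
\end{lemma}

We always give $R\K$ the topology of $\X$. By compactness it coincides with the $L^2$ topology. We quote the following embedding of Mao, Siegel and Xu. They state it for the ReLU variation norm on a ball, which controls the Barron norm after rescaling.

\begin{proposition}[\cite{MSX}]\label{prop:embed}
For $u\in H^{(d+3)/2}(\R^d)$ we have $\|u|_\Omega\|_{\Ba}\le C\|u\|_{H^{(d+3)/2}(\R^d)}$.
\end{proposition}

The rates in part (i) below are known \cite{Makovoz,SX,Siegel}. We include a proof because we need to preserve the mass in the normalization of \cite{WZZ}.

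\begin{proposition}\label{prop:upper}
Let $f\in\K$ and $n\ge1$.
\begin{itemize}
\item[(i)] For $s\in\{0,1\}$ there is $f_n\in\Sigma_{n,1}$ with $\|f-f_n\|_{H^s(\Omega)}\le C(\Omega)n^{-\alpha_s}$.
\item[(ii)] If $\Omega=(0,1)^d$ and $a,\eta>0$, there is $f_n\in\Sigma_{n,1+\eta}$ with $\|f-f_n\|_{\tH^{-a}}\le C(d,a,\eta)n^{-\alpha_{-a}}$.
\end{itemize}
\end{proposition}

In the rest of this section $\Omega=(0,1)^d$. Put $n^\sharp=n$ if $d=1$, and $n^\sharp=n\log n$ if $d\ge2$. In $L^2$, a lower bound of order $(n\log n)^{-\alpha_0}$ is known \cite{Siegel}. We need a version in other norms, for a function whose own norm is comparable to its approximation error.

\begin{proposition}\label{prop:lower}
Let $s=1$ or $s<0$. For every $n\ge2$ there is $\zeta_n\in\K$ such that
\[
\|\tilde\zeta_n\|_{H^s(\R^d)}\le C(n^\sharp)^{-\alpha_s},\qquad
\inf_{f\in\Sigma_{n,\infty}}\|\zeta_n-f\|_{H^s(\Omega)}\ge c(n^\sharp)^{-\alpha_s}.
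\]
\end{proposition}

For $a>0$ and $2\le p\le\infty$, define
\begin{equation}\label{eq:mu}
\kappa=\begin{cases}1,&p\le2+2a,\\ d,&p>2+2a,\end{cases}
\qquad
\mu_p=\frac{1+\kappa/p}{1+a+\kappa/2}\in(0,1).
\end{equation}

\begin{proposition}\label{prop:stab}
Every $u\in\Ba$ satisfies $\|u\|_p\le C\|u\|_{H^{-a}(\Omega)}^{\mu_p}\|u\|_{\Ba}^{1-\mu_p}$.
\end{proposition}

Networks of bounded width attain this inequality up to a constant.

\begin{lemma}\label{lem:bump}
Fix an integer $L>2a$. There is a nonzero piecewise linear $\Psi$ on $[0,\infty)$, vanishing on $[1,\infty)$, with $\int_0^1\Psi(t)t^{j+\kappa-1}dt=0$ for $0\le j<L$, such that
\[
v_h(x)=h\Psi\big((x_1+\dots+x_\kappa)/h\big),\qquad 0<h\le1,
\]
belongs to $\Sigma_{L+1,1}$. For $1\le q\le\infty$ and $0<s\le a$,
\begin{gather}
\|v_h\|_q\asymp h^{1+\kappa/q},\qquad
\|v_h\|_{H^{-a}(\Omega)}\asymp\|v_h\|_{\tH^{-a}}\asymp h^{1+a+\kappa/2},\label{eq:bump}\\
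\int_0^\infty t^{s-1}\|e^{t\Delta}\tilde v_h\|_{L^q(\R^d)}\,dt\le Ch^{2s+1+\kappa/q}.\label{eq:heat}
\end{gather}
\end{lemma}

\section{The expanding neural network method}\label{sec:enn}

As in \cite{WZZ}, let $\tau>1$, and let $b:\mathbb N^+\to\mathbb N^+$ be strictly increasing with $b(k+1)\le C_bb(k)$ for $k\ge k_0$. Thus
\begin{equation}\label{eq:b}
\text{for every }N\ge b(k_0),\text{ the rule }b\text{ takes a value in }(N,C_bN].
\end{equation}
Put $b^{-1}(t)=\min\{k:b(k)>t\}$. The radii $r(n)>0$ are nondecreasing, with limit $B\in(0,\infty]$. The algorithm itself is unchanged.

\begin{algorithm}[H]
\caption{The method ENN1 of \cite{WZZ} for solving \eqref{eq:problem}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $b$, $r$, $\tau$, $\delta$ and $g^\delta$
\STATE $k\gets0$
\REPEAT
\STATE $k\gets k+1$, $n\gets b(k)$
\STATE Choose a minimizer $f$ of $\|A(\cdot)-g^\delta\|_\Y$ over $X_{n,r(n)}$
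\UNTIL{$\|A(f)-g^\delta\|_\Y\le\tau\delta$}
\RETURN $f^\delta=f$, $n(\delta)=n$, $k(\delta)=k$
\end{algorithmic}
\end{algorithm}

Minimizers exist by Lemma \ref{lem:basic}, and $n(\delta)$ does not depend on their choice. We call any minimizer at the final stage an \emph{output}. Under \eqref{eq:noise}, every output satisfies
\begin{equation}\label{eq:output}
\|A(f^\delta)-g\|_\Y\le(\tau+1)\delta,\qquad \|f^\delta\|_{\Ba}\le r(n(\delta)).
\end{equation}

\begin{lemma}\label{lem:stop}
For $0\le R<B$ there is $C_*=C_*(R,r,b)$ with the following property. If \eqref{eq:noise} holds and some $f\in\Sigma_{m,R}$, $m\ge1$, satisfies $\|A(f)-g\|_\Y\le(\tau-1)\delta$, then Algorithm \ref{alg} stops with $n(\delta)\le C_*m$.
\end{lemma}

\begin{proof}
Choose $n_1$ with $r(n_1)>R$, and let $N=\max\{n_1,\,b(k_0),\,m/(1-R/r(n_1))\}$. By Lemma \ref{lem:basic}(ii), $f\in X_{n,r(n)}$ for all $n\ge N$. Its residual is at most $\tau\delta$, so \eqref{eq:b} gives $n(\delta)\le C_bN\le C_*m$.
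\end{proof}

\subsection{Case 1: continuous injective operators}

Following \cite{WZZ}, we call $A$ \emph{locally H\"older at $\fd$ of order $\theta\in(0,1]$} if $\|A(f)-A(\fd)\|_\Y\le L_A\|f-\fd\|_{H^1(\Omega)}^\theta$ on an $H^1$-neighbourhood of $\fd$.

\begin{theorem}\label{thm:main}
Let $A:L^2(\Omega)\to\Y$ be continuous and injective. There is a nondecreasing sequence $r_A(n)\to\infty$, depending only on $A$ and $\tau$, such that the following holds whenever $A(\fd)=g$, $\|\fd\|_{\Ba}<B\le\infty$, and the data satisfy \eqref{eq:noise}.
\begin{itemize}
\item[(i)] Algorithm \ref{alg} stops for every $\delta>0$. If $A$ is locally H\"older at $\fd$ of order $\theta$, then for small $\delta$
\[
n(\delta)\le C\delta^{-\frac{2d}{(d+1)\theta}},\qquad k(\delta)\le b^{-1}\big(C\delta^{-\frac{2d}{(d+1)\theta}}\big).
\]
\item[(ii)] If $r(n)\le r_A(n)$ for all large $n$, then $f^\delta\to\fd$ in $C(\overline\Omega)$ and in $H^1(\Omega)$ as $\delta\to0$.
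\end{itemize}
In particular, \textup{(ii)} applies to all bounded radii, and the single choice $r=r_A$ gives convergence for every $\fd\in\Ba$.
\end{theorem}

\begin{proof}
(i) Let $R=\|\fd\|_{\Ba}$. Proposition \ref{prop:upper}(i) gives $f_m\in\Sigma_{m,R}$ with $\|f_m-\fd\|_{H^1}\le CRm^{-(d+1)/(2d)}$. Hence $A(f_m)\to g$, and Lemma \ref{lem:stop} proves termination. In the H\"older case, for small $\delta$, the lemma applies with $m=\lceil C\delta^{-2d/((d+1)\theta)}\rceil$. The bound on $k(\delta)$ follows from $b(k(\delta))=n(\delta)$.

(ii) For each integer $j\ge1$, the map $A$ is a continuous injection on the compact set $j\K$. So both $A|_{j\K}$ and its inverse are uniformly continuous. Choose a strictly decreasing sequence $\delta_j\to0$ such that
\begin{equation}\label{eq:modulus}
f,f'\in j\K,\quad\|A(f)-A(f')\|_\Y\le(\tau+1)\delta_j
\quad\Longrightarrow\quad\|f-f'\|_\X\le1/j.
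\end{equation}
By Proposition \ref{prop:upper}(i), there are integers $1\le m_1<m_2<\cdots$ such that every $f\in j\K$ has an approximant $f'\in\Sigma_{m_j,\|f\|_{\Ba}}$ with $\|A(f')-A(f)\|_\Y\le(\tau-1)\delta_{j+1}$. Define
\[
r_A(n)=\min\{j\ge1:\ n\le jm_j\}.
\]
This sequence is nondecreasing and unbounded, and its definition involves only $A$ and $\tau$.

Let $C_*=C_*(R,r,b)$, and for small $\delta$ let $j$ be the index with $\delta_{j+1}<\delta\le\delta_j$. Then $j\to\infty$ as $\delta\to0$. Once $j\ge\max\{R,C_*\}$, Lemma \ref{lem:stop} gives $n(\delta)\le C_*m_j\le jm_j$. For large $j$ it follows that
\[
r(n(\delta))\le r(jm_j)\le r_A(jm_j)\le j.
\]
Both $f^\delta$ and $\fd$ therefore lie in $j\K$. Now \eqref{eq:output} and \eqref{eq:modulus} give $\|f^\delta-\fd\|_\X\le1/j$.
\end{proof}

\subsection{Case 2: finitely smoothing operators}

The admissible radii become explicit under a two-sided estimate of the kind used in Hilbert scales \cite{Natterer84,HM}.

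\begin{assumption}\label{ass}
$\Omega=(0,1)^d$, and there are $a,\ell,L_A>0$ such that
\[
\ell\|f-f'\|_{H^{-a}(\Omega)}\le\|A(f)-A(f')\|_\Y\le L_A\|f-f'\|_{\tH^{-a}}\qquad\text{for all }f,f'\in\Ba.
\]
\end{assumption}

The weaker norm stands on the left and the stronger one on the right, which accommodates different boundary conditions. With $\mu_p$ from \eqref{eq:mu}, put
\[
\alpha=\alpha_{-a}=\frac{d+3+2a}{2d},\qquad\gamma_p=\frac{\alpha\mu_p}{1-\mu_p}.
\]
The endpoint values are
\[
\mu_2=\frac3{3+2a},\quad\gamma_2=\frac{3(d+3+2a)}{4ad},\qquad
\mu_\infty=\frac2{d+2+2a},\quad\gamma_\infty=\frac{d+3+2a}{d(d+2a)}.
\]

\begin{theorem}\label{thm:smooth}
Let Assumption \ref{ass} hold, $2\le p\le\infty$ and $0<R<B\le\infty$. For all $\fd\in R\K$, $0<\delta\le1$ and data satisfying \eqref{eq:noise},
\begin{equation}\label{eq:rates}
n(\delta)\le C\delta^{-1/\alpha},\qquad
\|f^\delta-\fd\|_p\le C\delta^{\mu_p}\,r(n(\delta))^{1-\mu_p},
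\end{equation}
where $C$ is independent of $\fd$, $\delta$ and $g^\delta$. Moreover:
\begin{itemize}
\item[(i)] If $r(n)=o(n^{\gamma_p})$, then $\|f^\delta-\fd\|_p\to0$, uniformly in $\fd\in R\K$ and in the data.
\item[(ii)] If $B<\infty$, the error is $\mathcal O(\delta^{\mu_p})$. No reconstruction method has a worst-case error of smaller order on $R\K$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $(1+\eta)R<B$. Proposition \ref{prop:upper}(ii) gives $f_m\in\Sigma_{m,(1+\eta)R}$ with $\|A(f_m)-g\|_\Y\le Cm^{-\alpha}$. The width bound follows from Lemma \ref{lem:stop}. By \eqref{eq:output},
\[
\|f^\delta-\fd\|_{H^{-a}(\Omega)}\le(\tau+1)\delta/\ell,\qquad
\|f^\delta-\fd\|_{\Ba}\le\big(1+R/r(1)\big)\,r(n(\delta)).
\]
Proposition \ref{prop:stab} now gives the error bound.

In case (i), $r(n(\delta))\le r(\lceil C\delta^{-1/\alpha}\rceil)=o(\delta^{-\gamma_p/\alpha})$. Since $(1-\mu_p)\gamma_p/\alpha=\mu_p$, the error tends to zero.

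The upper bound in (ii) is contained in \eqref{eq:rates}. For the lower bound, use \eqref{eq:bump} to choose $h\asymp\delta^{1/(1+a+\kappa/2)}$ with $\|A(Rv_h)-A(0)\|_\Y\le\delta$. The datum $A(0)$ is then admissible for both solutions $0$ and $Rv_h$. Any method errs on one of them by at least $R\|v_h\|_p/2\ge c\delta^{\mu_p}$.
\end{proof}

\begin{remark}\label{rem:universal}
We have $\gamma_\infty=\frac1d+\frac3{d(d+2a)}>\frac1d$. Hence $r(n)=n^{1/d}$ gives uniform convergence without knowledge of $a$ or $\|\fd\|_{\Ba}$. The choice $r(n)=\log(1+n)$ needs no such knowledge either, and attains the optimal rates up to the factor $|\log\delta|^{1-\mu_p}$.
\end{remark}

\section{Sharpness of the radius and width estimates}\label{sec:sharp}

In this section $\Omega=(0,1)^d$, and $b$ and $\tau$ are arbitrary subject to the conditions of Section \ref{sec:enn}. We say that the method \emph{blows up in $L^p$ at $\fd$} if there are $\delta_j\to0$ and data satisfying \eqref{eq:noise} such that $\|f^{\delta_j}-\fd\|_p\to\infty$ for every choice of outputs. A property holds for \emph{generic} $\fd\in\K$ if it holds on a countable intersection of dense open subsets of $\K$. Such an intersection is dense by Baire's theorem.

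\subsection{Minimizers fit the noise}

Let $\Y$ be a Hilbert space, let $A$ be bounded and linear, and let $p'$ be the conjugate exponent of $p\in[2,\infty]$. Given $\Lambda\ge1$, put
\[
t=\frac1{4\Lambda^2},\qquad K=\lceil4\Lambda^2\rceil+1,\qquad D=\lceil(6C_b/t)^K\rceil+2.
\]
These numbers do not depend on $A$ or $r$, and $D\ge4/t$.

\begin{definition}
A \emph{test pair of order $n\ge b(k_0)$} consists of $\zeta\in\Ba$ and $v\in\Sigma_{n,r(n)/D}$ such that $\eps:=\|Av\|_\Y>0$ and
\begin{equation}\label{eq:pair}
\|A\zeta\|_\Y\le\Lambda\eps,\qquad\inf_{f\in\Sigma_{Dn,\infty}}\|A(\zeta-f)\|_\Y\ge2\tau\eps.
\end{equation}
We write $E(v)=\eps^2/(4\|A^*Av\|_{p'})$.
\end{definition}

The function $\zeta$ will keep the residual at the level $\eps$ for many stages, while $Av$ will be the noise.

\begin{lemma}\label{lem:fit}
Let $(\zeta,v)$ be a test pair of order $n$, let $F\in\Sigma_{n,r(n)/D}$, and put $\fd=F+\zeta$ and $y=A(\fd+v)$. There is $\delta\in[2\eps,\Lambda\eps]$ such that every output for the data $g^\delta=y$ satisfies $\|f^\delta-\fd\|_p\ge E(v)$.
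\end{lemma}

\begin{proof}
Set $n_0=n$. By \eqref{eq:b}, we can choose successively values $n_{i+1}$ of $b$ in $(6n_i/t,\,6C_bn_i/t]$, for $0\le i<K$. Then $n_K+2n\le Dn$, and Lemma \ref{lem:basic}(ii) gives
\begin{equation}\label{eq:room}
\Sigma_{3n_i,\,(1-t/2)r(n_i)}\subset X_{n_{i+1},r(n_{i+1})}.
\end{equation}
For $1\le i\le K$, let $J_i$ be the minimum of $\|Af-y\|_\Y$ over the union of the classes $X_{b(k),r(b(k))}$ with $b(k)\le n_i$.

By \eqref{eq:room}, $F+v\in X_{n_1,r(n_1)}$, and its residual is $\|A\zeta\|_\Y$. If $f$ has at most $n_K$ neurons, then $f-F-v\in\Sigma_{Dn,\infty}$ and $y-Af=A(\zeta-(f-F-v))$. Thus \eqref{eq:pair} yields
\begin{equation}\label{eq:plateau}
\Lambda\eps\ge J_1\ge\dots\ge J_K\ge2\tau\eps.
\end{equation}
Put $\delta_i=J_i/\tau\in[2\eps,\Lambda\eps]$. With the data $y$ and the noise level $\delta_i$, the algorithm stops at a width at most $n_i$, and its residual there equals $J_i$.

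Suppose that for each $i$ some output $f_i$ for $\delta_i$ has $\|f_i-\fd\|_p<E(v)$. Let $z=A(f_i-\fd)$. H\"older's inequality gives $\langle z,Av\rangle\le\|f_i-\fd\|_p\|A^*Av\|_{p'}\le\eps^2/4$. Since $\|z-Av\|_\Y=J_i$,
\[
\|z\|_\Y^2=J_i^2+2\langle z,Av\rangle-\eps^2\le J_i^2-\eps^2/2.
\]
The network $f'=(1-t)f_i+tF+v$ has at most $3n_i$ neurons, and its mass is at most $(1-t)r(n_i)+2r(n)/D\le(1-t/2)r(n_i)$. For $i<K$ it is therefore admissible at width $n_{i+1}$, by \eqref{eq:room}. Since $Af'-y=(1-t)z-tA\zeta$, convexity gives
\[
J_{i+1}^2\le(1-t)\|z\|_\Y^2+t\Lambda^2\eps^2\le J_i^2-\eps^2/4.
\]
Summing, we find $J_K^2\le\Lambda^2\eps^2-(K-1)\eps^2/4\le0$, which contradicts \eqref{eq:plateau}.
\end{proof}

A standard category argument turns this into divergence at a fixed solution.

\begin{lemma}\label{lem:baire}
Let $B=\infty$ and fix $\Lambda$. Suppose there are test pairs $(\zeta^l,v^l)$ of orders $n_l\to\infty$ with $\|\zeta^l\|_{\Ba}\to0$ and $E(v^l)\to\infty$. Then the method blows up in $L^p$ at generic $\fd\in\K$.
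\end{lemma}

\begin{proof}
Let $G_j$ be the set of $f\in\K$ for which there are $\delta<1/j$ and $y\in\Y$ such that $\|y-Af\|_\Y<\delta$ and the $L^p$ distance from $f$ to the set of outputs for $(y,\delta)$ exceeds $j$. The outputs depend only on $(y,\delta)$, so $G_j$ is open in $\K$.

Let $F$ be a network of mass less than one. For large $l$ we have $F\in\Sigma_{n_l,r(n_l)/D}$ and $F+\zeta^l\in\K$. Taking $f=0$ in \eqref{eq:pair} shows that $\|Av^l\|_\Y\to0$. By Lemma \ref{lem:fit}, $F+\zeta^l\in G_j$ for large $l$. Since $F+\zeta^l\to F$, Lemma \ref{lem:basic}(i) shows that $G_j$ is dense. The method blows up at every point of $\bigcap_jG_j$.
\end{proof}

\subsection{Critical growth of the radii}

\begin{theorem}\label{thm:critical}
Let $\Y$ be a Hilbert space, $2\le p\le\infty$ and $B=\infty$. Let $A$ be linear and satisfy Assumption \ref{ass}. Suppose also that the functions of Lemma \ref{lem:bump} satisfy
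\begin{equation}\label{eq:normal}
\|A^*Av_h\|_{p'}\le Ch^{2a}\|v_h\|_{p'},\qquad0<h\le1.
\end{equation}
\begin{itemize}
\item[(i)] For every large $n$ there are $\fd\in\K$, $\delta\asymp(n^\sharp)^{-\alpha}$ and data satisfying \eqref{eq:noise} for which every output has
\[
\|f^\delta-\fd\|_p\ge c\,\delta^{\mu_p}r(n)^{1-\mu_p}.
\]
\item[(ii)] If $\limsup_{n\to\infty}r(n)/(n^\sharp)^{\gamma_p}=\infty$, the method blows up in $L^p$ at generic $\fd\in\K$.
\item[(iii)] If $d=1$, the worst-case $L^p$ error on $\K$ tends to zero if and only if $r(n)=o(n^{\gamma_p})$.
\end{itemize}
For all $d$, $a$ and $p$, the hypotheses hold for the Bessel potential $Au=(I-\Delta)^{-a/2}\tilde u\in L^2(\R^d)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:lower} with $s=-a$ and Assumption \ref{ass}, there are $0<c_1\le C_1$ such that
\[
\|A\zeta_N\|_\Y\le C_1(N^\sharp)^{-\alpha},\qquad
\inf_{f\in\Sigma_{N,\infty}}\|A(\zeta_N-f)\|_\Y\ge c_1(N^\sharp)^{-\alpha}\qquad(N\ge2).
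\]
Take $\Lambda=2\tau C_1/c_1$; this fixes $D$. For $0<\eta\le1$ put
\[
\eps=\frac{\eta c_1}{2\tau}\big((Dn)^\sharp\big)^{-\alpha}\asymp\eta(n^\sharp)^{-\alpha},\qquad R=\frac{r(n)}D.
\]
The function $h\mapsto\|Av_h\|_\Y$ is continuous and comparable to $h^{1+a+\kappa/2}$. So for all large $n$, independently of $\eta$, there is $h\in(0,1]$ with $R\|Av_h\|_\Y=\eps$. Then $(\eta\zeta_{Dn},Rv_h)$ is a test pair of order $n$. By \eqref{eq:bump} and \eqref{eq:normal},
\begin{equation}\label{eq:gain}
E(Rv_h)\ge c\,\frac{R^2h^{2+2a+\kappa}}{Rh^{2a+1+\kappa/p'}}
=cRh^{1+\kappa/p}\asymp\eps^{\mu_p}r(n)^{1-\mu_p}
\asymp\eta^{\mu_p}\Big(\frac{r(n)}{(n^\sharp)^{\gamma_p}}\Big)^{1-\mu_p}.
\end{equation}

Lemma \ref{lem:fit} with $\eta=1$ and $F=0$ proves (i). For (ii), choose $n_l\to\infty$ along which the last quotient in \eqref{eq:gain} diverges. Let $\eta_l\to0$ so slowly that the whole expression still diverges, and apply Lemma \ref{lem:baire}. If $d=1$, the lower bound in (i) is comparable to $(r(n)/n^{\gamma_p})^{1-\mu_p}$. Together with Theorem \ref{thm:smooth}(i), this proves (iii).

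For the Bessel potential, $\|Au\|_2=\|u\|_{\tH^{-a}}$ and $A^*Au=((I-\Delta)^{-a}\tilde u)|_\Omega$. Condition \eqref{eq:normal} follows from \eqref{eq:heat} and the identity
\begin{equation}\label{eq:subord}
(I-\Delta)^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}e^{t\Delta}\,dt
\end{equation}
with $s=a$.
\end{proof}

Since $\gamma_\infty\to1/d$ as $a\to\infty$, the power $1/d$ in Remark \ref{rem:universal} is the largest that works for all $a$. Over the whole class of Theorem \ref{thm:main}, the sequence $r_A$ must depend on the operator.

\begin{theorem}\label{thm:nouniversal}
For every nondecreasing $r(n)\to\infty$ there is a bounded injective linear operator on $L^2(\Omega)$ for which the method blows up in $L^2$ at generic $\fd\in\K$.
\end{theorem}

\begin{proof}
Take $\Lambda=6\tau$. Let $I_l\subset(1/2,1)$ be disjoint intervals, and let $v^l$ be a hat function of $x_1$, supported on $I_l$, with $\|v^l\|_2=l$. Choose $n_l\ge b(k_0)$ with $n_l\to\infty$ and $v^l\in\Sigma_{n_l,r(n_l)/D}$. Let $\zeta^l$ be a function of $x_1$ that consists of $2Dn_l$ equal adjacent symmetric hats on $[0,1/2]$ and vanishes elsewhere. Scale it so that $\|\zeta^l\|_{\Ba}=1/l$.

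On each line parallel to the $x_1$-axis, a network $f\in\Sigma_{Dn_l,\infty}$ has at most $Dn_l$ kinks. It is therefore affine on the supports of at least half of the hats. The $L^2$ distance from a symmetric hat to the affine functions on its support is half of its norm. Hence
\[
\|\zeta^l-f\|_{L^2(\Omega\cap\{x_1<1/2\})}\ge\|\zeta^l\|_2/\sqrt8\ge\|\zeta^l\|_2/3.
\]
Put $\eps_l=\|\zeta^l\|_2/(6\tau)\in(0,1)$. Let $A$ multiply by $\eps_l/l$ on $\{x_1\in I_l\}$ and by $1$ elsewhere. Then $A$ is bounded and injective, $\|Av^l\|_2=\eps_l$, and $(\zeta^l,v^l)$ is a test pair of order $n_l$. Since $\|A^*Av^l\|_2=\eps_l^2/l$, we have $E(v^l)=l/4$, and Lemma \ref{lem:baire} applies.
\end{proof}

\subsection{Optimality of the width exponents}

\begin{theorem}\label{thm:width}
Let $0<R<B$.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, there are $\fd\in R\K$ and $\delta_j\to0$ such that, for all data satisfying \eqref{eq:noise},
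\[
n(\delta_j)\ge c\,\delta_j^{-1/\alpha}|\log\delta_j|^{-2}.
\]
\item[(ii)] Let $B<\infty$ and $0<\theta\le1$. There is a continuous injective map $A$ from $L^2(\Omega)$ to a Hilbert space, H\"older of order $\theta$ on all of $H^1(\Omega)$, for which the same conclusion holds with $2d/((d+1)\theta)$ in place of $1/\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $s=1$ or $s<0$. Suppose that
\begin{equation}\label{eq:below}
\|A(f)-A(f')\|_\Y\ge\ell\|f-f'\|_{H^s(\Omega)}^\theta
\end{equation}
for all $f,f'\in\Ba$ of norm at most $B$. Let $U_j$ be the set of $f\in R\K$ such that
\[
\dist_{H^s(\Omega)}(f,\Sigma_{n,\infty})>(n\log^2n)^{-\alpha_s}
\]
for some $n>j$. It is open in $R\K$. If $F$ is a network of mass less than $R$ and $\eta>0$ is small, Proposition \ref{prop:lower} shows that $F+\eta\zeta_{2n}\in U_j$ for large $n$. So $U_j$ is dense.

Take $\fd\in\bigcap_jU_j$. The last inequality holds for $f=\fd$ and infinitely many $n$. For such an $n$, put $\delta=\ell(n\log^2n)^{-\theta\alpha_s}/(\tau+1)$. By \eqref{eq:output} and \eqref{eq:below}, no output lies in $\Sigma_{n,\infty}$. Therefore
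\[
n(\delta)>n\asymp\delta^{-1/(\theta\alpha_s)}|\log\delta|^{-2}.
\]
With $s=-a$ and $\theta=1$, this is (i).

For (ii) we need \eqref{eq:below} with $s=1$ for a map that is continuous on $L^2$. The cosine basis of the cube is orthogonal and complete in both $L^2$ and $H^1$. Since $B\K$ is compact in $H^1$, we can split this basis into finite blocks, with projections $P_0,P_1,\dots$, such that
\[
t_l:=\max_{f\in B\K}\|P_lf\|_{H^1}\le2^{-l}\qquad(l\ge1).
\]
Let $\pi_l$ be the radial projection onto the $H^1$-ball of radius $t_l$, and put $\Pi f=\sum_l\pi_l(P_lf)$. The series converges uniformly, so $\Pi:L^2\to H^1$ is continuous. By orthogonality, $\Pi$ is $1$-Lipschitz on $H^1$. It is the identity on $B\K$.

By Schoenberg's theorem \cite{Schoenberg}, for $0<\theta\le1$ every separable Hilbert space admits a map $\mathcal S$ into a Hilbert space with $\|\mathcal S(z)-\mathcal S(z')\|=\|z-z'\|^\theta$. Apply this to $L^2\oplus H^1$ and put $A(f)=\mathcal S(f,\Pi f)$. Then
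\[
\|A(f)-A(f')\|=\big(\|f-f'\|_2^2+\|\Pi f-\Pi f'\|_{H^1}^2\big)^{\theta/2}.
\]
This identity gives continuity, injectivity, the H\"older estimate, and \eqref{eq:below} with $s=\ell=1$.
\end{proof}

We can now answer the questions of the introduction.
\begin{itemize}
\item \textbf{Answer to Q1:} Yes. Continuity and injectivity suffice if the radii grow slowly enough. The admissible speed necessarily depends on the operator.
\item \textbf{Answer to Q2:} On the class of Assumption \ref{ass}, the critical exponent for $L^p$ convergence is $\gamma_p$. Above it the discrepancy principle still selects a finite width, but the error can be unbounded. So the width alone does not regularize.
\item \textbf{Answer to Q3:} The best exponent is $2d/((d+1)\theta)$ under the hypotheses of \cite[Theorem 3.2]{WZZ}. It is $2d/(d+3+2a)$ for each operator satisfying Assumption \ref{ass}.
\item \textbf{Answer to Q4:} Under Assumption \ref{ass}, bounded radii give the optimal rate $\delta^{\mu_p}$. The radii $r(n)=n^\gamma$, $0<\gamma<\gamma_p$, give $\delta^{\mu_p(1-\gamma/\gamma_p)}$, and this exponent is sharp by Theorem \ref{thm:critical}(i).
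\end{itemize}

\section{Examples}\label{sec:ex}

The first two examples are taken from \cite[Section 5]{WZZ}, where the width bound is $\mathcal O(\delta^{-2})$. Let $Vu(x)=\int_0^xu(y)\,dy$ on $(0,1)$.

\begin{example}
Let $A$ be the Fredholm operator on $L^2(0,1)$ with kernel $\min\{x,y\}-xy$. Then $-(Au)''=u$, and $Au$ vanishes at $0$ and $1$. The equation gives $\|u\|_{H^{-2}(\Omega)}\le\|Au\|_2$. Since $A$ is self-adjoint and bounded from $L^2$ to $H^2$, duality gives $\|Au\|_2\le C\|u\|_{\tH^{-2}}$. The vanishing moments of $v_h$ imply $A^*Av_h=V^4v_h$, which is supported in $[0,h]$, so \eqref{eq:normal} holds with $a=2$. Hence $n(\delta)=\mathcal O(\delta^{-1/4})$. For bounded radii the errors are $\mathcal O(\delta^{3/7})$ in $L^2$ and $\mathcal O(\delta^{2/7})$ in $C[0,1]$. The critical exponents are $\gamma_2=3$ and $\gamma_\infty=8/5$.
\end{example}

\begin{example}
Let $A(f)(x)=\int_0^xf(x-y)f(y)\,dy$ on $(0,1)$. For $f,\fd\in R\K$, put $w=f+\fd$ and $u=f-\fd$. Integration by parts gives $A(f)-A(\fd)=w(0)Vu+w'*Vu$, so
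\[
\|A(f)-A(\fd)\|_2\le4R\|Vu\|_2\le CR\|u\|_{\tH^{-1}}.
\]
Proposition \ref{prop:upper}(ii) and Lemma \ref{lem:stop}, which does not use injectivity, give $n(\delta)=\mathcal O(\delta^{-1/3})$.
\end{example}

\begin{example}
Let $A:L^2((0,1)^2)\to L^2(\mathbb S^1\times\R)$ be the Radon transform. Then $\|Au\|_2\asymp\|u\|_{\tH^{-1/2}}$ and $A^*Au=c((-\Delta)^{-1/2}\tilde u)|_\Omega$; see \cite[Chapter II]{Natterer}. Formula \eqref{eq:subord} without the factor $e^{-t}$ represents $(-\Delta)^{-s}$, so \eqref{eq:heat} gives \eqref{eq:normal}. Thus $n(\delta)=\mathcal O(\delta^{-2/3})$, $\mu_2=3/4$, $\mu_\infty=2/5$ and $\gamma_\infty=1$. The reconstructions converge uniformly if $r(n)=o(n)$. They blow up in $L^\infty$ at generic solutions if $r(n)/(n\log n)$ is unbounded.
\end{example}

\section{Conclusion and outlook}\label{sec:con}

The expanding neural network method converges without an energy bound or a penalty, provided that its radii grow slowly enough. For finitely smoothing operators we have found the exponents governing the radii, the width and the error.

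For $d\ge2$, the range between $o(n^{\gamma_p})$ and $(n\log n)^{\gamma_p}$ is not decided, and the lower bounds for the width match the upper bounds only up to logarithms. For $p>2+2a$ the extremal networks sit at a vertex of the cube, so the critical exponent may differ on smooth domains. As in \cite{WZZ}, the analysis assumes global minimizers and does not cover the cost of computing them.

\appendix

\section{Proofs of the lemmas and propositions in Section \ref{sec:pre}}\label{app}

Below, \emph{interpolation} refers to the log-convexity of $t\mapsto\|u\|_{H^t(\R^d)}$.

\subsection{Proof of Lemma \ref{lem:basic}}
(i) The map $\omega\mapsto\sigma_\omega$ is continuous from $S$ to $\X$. For the gradient this follows by dominated convergence, because $\{\bb^Tx+c=0\}$ is a null set. Hence $X_{n,r}$ is compact, and so is the closed convex hull $\K'$ of $\{\pm\sigma_\omega\}$. The set $\K'$ contains $\int\sigma_\omega\,d\nu$ whenever $|\nu|(S)\le1$, so by closedness it contains $\K$. Conversely, weak-$*$ compactness of measures shows that every element of $\K'$ is such an integral. Thus $\K=\K'$, which also gives the density statement.

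(ii) The first two inclusions are immediate. For the last one, split each nonzero weight $w_j$ into $\lceil n|w_j|/r\rceil$ equal parts. This produces at most $m+nR/r$ neurons with weights at most $r/n$ in modulus. Add neurons of weight zero to reach width $n$.\qed

\subsection{Proof of Proposition \ref{prop:upper}}
(i) We use stratified sampling with matched first moments, an idea of Bourgain and Lindenstrauss \cite{BL}. By density, and by treating positive and negative weights separately, we may assume that $f=\int\sigma_\omega\,d\nu$ with $\nu\ge0$ finitely supported and of mass at most one. The construction will preserve this mass.

Let $m\ge1$ and $h=m^{-1/d}$. Partition $S$ into at most $Cm$ sets of diameter at most $h$, and divide the restriction of $\nu$ to each set into equal parts. This gives $\nu=\sum_{i\le Cm}\nu_i$, where each $\nu_i$ has mass at most $1/m$ and support of diameter at most $h$. The nonnegative measures on this support with the mass and first moments of $\nu_i$ form a polytope whose vertices have at most $d+2$ atoms. Choose independent random vertices $\nu_i'$ with $\mathbb E\nu_i'=\nu_i$, and put $u_i=\int\sigma_\omega\,d(\nu_i'-\nu_i)$.

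We have $|u_i|\le Ch/m$ and $|\nabla u_i|\le2/m$. Fix $(\bb_i,c_i)$ in the support of $\nu_i$. If $|\bb_i^Tx+c_i|>Ch$, then $\sigma_\omega(x)$ is linear in $\omega$ on this support, so $u_i(x)=0$. The remaining part of $\Omega$ has measure at most $Ch$. Indeed, either $\|\bb_i\|_1\ge c(\Omega)$ and it lies in a slab of width $Ch$, or $|\bb_i^Tx+c_i|\ge1/2$ throughout $\Omega$. Independence gives
\[
\mathbb E\Big\|\sum_iu_i\Big\|_{H^s(\Omega)}^2=\sum_i\mathbb E\|u_i\|_{H^s(\Omega)}^2\le Cm^{-1}h^{3-2s}=Cm^{-2\alpha_s}.
\]
Some realization satisfies this bound, and it has at most $C'm$ neurons. Take $m=\lfloor n/C'\rfloor$, or $f_n=0$ if $n<C'$.

(ii) We correct the error on successively coarser grids, as in a multigrid method. Fix an integer $L\ge\max\{a,d+1\}$. Choose $\chi_\beta\in C_c^\infty(\Omega)$ biorthogonal to the monomials $x^\beta$, $|\beta|<L$, and put $Q_0u=\sum_\beta\langle u,x^\beta\rangle\chi_\beta$. Let $Q_j$ apply the rescaled operator on each dyadic subcube of side $2^{-j}$.

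Scaling and interpolation give $\|Q_ju\|_{H^t(\R^d)}\le C2^{jt}\|u\|_2$ for $0\le t\le L$. On each subcube, $u-Q_ju$ is orthogonal to the polynomials of degree less than $L$. By the Bramble--Hilbert lemma and duality, $\|u-Q_ju\|_{\tH^{-L}}\le C2^{-jL}\|u\|_2$. Proposition \ref{prop:embed} and interpolation now yield
\begin{equation}\label{eq:Q}
\|Q_ju\|_{\Ba}\le C2^{jd\alpha_0}\|u\|_2,\qquad\|u-Q_ju\|_{\tH^{-a}}\le C2^{-ja}\|u\|_2.
\end{equation}

Let $J\ge0$ and $M\ge1$ be integers. Approximate $f$ in $L^2$, as in (i), by $F\in\Sigma_{M2^{Jd},1}$, and put $u_J=f-F$. For $j=J,\dots,0$, let $F_j$ be the approximant of $Q_ju_j$ from (i), with $M2^{jd}$ neurons and mass at most $\|Q_ju_j\|_{\Ba}$. Put $u_{j-1}=Q_ju_j-F_j$. By \eqref{eq:Q}, $\|u_{j-1}\|_2\le CM^{-\alpha_0}\|u_j\|_2$. For $M$ large, independently of $J$, this implies
\[
\|u_j\|_2\le CM^{-\alpha_0}2^{-Jd\alpha_0}2^{-(a+1)(J-j)},\qquad-1\le j\le J.
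\]
The network $f'=F+\sum_{j=0}^JF_j$ has at most $3M2^{Jd}$ neurons. By \eqref{eq:Q}, its mass is at most $1+CM^{-\alpha_0}$, which is at most $1+\eta$ for large $M$. Moreover, $f-f'=u_{-1}+\sum_{j=0}^J(u_j-Q_ju_j)$, so
\[
\|f-f'\|_{\tH^{-a}}\le C\sum_{j=-1}^J2^{-ja}\|u_j\|_2\le C2^{-J(d\alpha_0+a)}=C2^{-Jd\alpha_{-a}}.
\]
Take the largest $J$ with $3M2^{Jd}\le n$, or $f_n=0$ if $n<3M$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}
The proof counts sign vectors, in the manner of \cite{Maiorov}. Fix an integer $L\ge\max\{|s|,d+1\}$ and put $m=2L+1$. Let $N_m$ be the $m$-fold convolution of $1_{[0,1]}$, and let
\[
\phi(y)=c\,\partial_1^L\prod_{j=1}^dN_m(my_j),\qquad\|\phi\|_2=1.
\]
Then $\phi\in H_0^L(\Omega)$. For an integer $\lambda\ge1$, divide $\Omega$ into $M=\lambda^d$ equal cubes with lower corners $x_i$. The functions $\phi_i(x)=\lambda^{d/2}\phi(\lambda(x-x_i))$ are orthonormal. For $z\in\R^M$, with Euclidean norm $|z|$,
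\begin{equation}\label{eq:synth}
\Big\|\sum_iz_i\phi_i\Big\|_{H^t(\R^d)}\le C\lambda^t|z|,\qquad|t|\le L.
\end{equation}
For $t=L$ this follows by scaling. For $t=-L$, the sum is $\partial_1^L$ of a function of $L^2$ norm $C\lambda^{-L}|z|$. The other cases follow by interpolation. By duality, $Pu=(\langle u,\phi_i\rangle)_{i\le M}$ satisfies
\begin{equation}\label{eq:P}
|Pu|\le C\lambda^{-s}\|u\|_{H^s(\Omega)}.
\end{equation}
We claim that for some $M\asymp n^\sharp$ there is $\xi\in\{\pm1\}^M$ with
\begin{equation}\label{eq:far}
|\xi-Pf|\ge\sqrt M/4\qquad\text{for all }f\in\Sigma_{n,\infty}.
\end{equation}

If $d=1$, then $Pf$ has at most $n$ nonzero entries, because $\phi$ annihilates affine functions. So $M=2n$ suffices.

Let $d\ge2$ and $\mathcal D=\partial_1^{m-L}\partial_2^m\cdots\partial_d^m$. Each $\mathcal D\phi_i$ is a linear combination of point masses on the grid $\mathcal G=(m\lambda)^{-1}\{0,\dots,m\lambda\}^d$. If no entry of $\bb$ is zero, then $\sigma_\omega=\mathcal DG$, where $G$ is a multiple of $(\bb^Tx+c)_+^{md-L+1}$. Hence $P\sigma_\omega$ is the image of $G|_{\mathcal G}$ under a fixed linear map. The function $G$ is a polynomial of bounded degree times the indicator of a half-space, and half-spaces cut at most $(CM)^{d+1}$ subsets from $\mathcal G$. Thus $P\sigma_\omega$ lies in a fixed union of at most $(CM)^{d+1}$ subspaces of dimension at most $C$. This union is closed, so it contains $P\sigma_\omega$ for every $\omega\in S$. Consequently $P\Sigma_{n,\infty}$ is covered by at most $(CM)^{(d+1)n}$ subspaces of dimension at most $Cn$.

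In each such subspace, the ball of radius $\sqrt M$ has a $\sqrt M/4$-net with at most $9^{Cn}$ points. A sign vector violating \eqref{eq:far} lies within $\sqrt M/2$ of a net point. Two sign vectors this close to the same point differ in at most $M/4$ entries. By Hoeffding's inequality, each net point therefore accounts for at most $2^Me^{-M/8}$ sign vectors. In total, at most $2^M\exp(Cn\log(2M)-M/8)$ sign vectors violate \eqref{eq:far}. This is less than $2^M$ if $\lambda=\lceil(C'n\log n)^{1/d}\rceil$ with $C'$ large, which proves the claim.

Put $\zeta_n=c_0\lambda^{-(d+3)/2}M^{-1/2}\sum_i\xi_i\phi_i$. By \eqref{eq:synth} and Proposition \ref{prop:embed}, $\zeta_n\in\K$ for a small constant $c_0$, and $\|\tilde\zeta_n\|_{H^s(\R^d)}\le C\lambda^{-d\alpha_s}$. Since $\Sigma_{n,\infty}$ is invariant under scalar multiplication, \eqref{eq:P} and \eqref{eq:far} give $\|\zeta_n-f\|_{H^s(\Omega)}\ge c\lambda^{-d\alpha_s}$ for all $f\in\Sigma_{n,\infty}$.\qed

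\subsection{Proof of Proposition \ref{prop:stab}}
Normalize $\|u\|_{\Ba}=1$. Then $|u|\le1$ and $\eps:=\|u\|_{H^{-a}(\Omega)}\in(0,1]$. Let $U$ extend $u$, with $\|U\|_{H^{-a}(\R^d)}\le2\eps$. We estimate $u$ on $\Omega'=(0,1/2)^d$, and all norms and level sets below refer to $\Omega'$. The other subcubes of side $1/2$ are treated with reflected kernels.

Choose $\varphi\in C_c^\infty(\Omega')$ with $\int\varphi=1$ and $\int y\varphi(y)\,dy=0$. For $x\in\Omega'$ and $0<h\le1$, put $u_h(x)=\int u(x+hy)\varphi(y)\,dy$. For a single neuron, $u-u_h$ is bounded by $Ch$ and vanishes at distance more than $\sqrt d\,h$ from the hyperplane of the neuron. Integrating over a representing measure gives, with some $C_0\ge1$,
\[
\|u-u_h\|_\infty\le C_0h,\qquad\|u-u_h\|_2\le Ch^{3/2}.
\]
Up to the normalization of the Fourier transform, $u_h$ is the restriction of the function with transform $\hat U(\xi)\hat\varphi(-h\xi)$. Plancherel's theorem and the Cauchy--Schwarz inequality give
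\[
\|u_h\|_2\le Ch^{-a}\eps,\qquad\|u_h\|_\infty\le Ch^{-a-d/2}\eps,\qquad
\int_0^1h^{2a-1}\|u_h\|_2^2\,dh\le C\eps^2.
\]
The last bound uses $\int_0^1h^{2a-1}|\hat\varphi(-h\xi)|^2dh\le C(1+|\xi|^2)^{-a}$. The choices $h=\eps^{1/(a+3/2)}$ and $h=\eps^{1/(1+a+d/2)}$ prove the cases $p=2$ and $p=\infty$.

For $q=2+2a$ we use level sets, as in Ledoux's proof of improved Sobolev inequalities \cite{Ledoux}. Since $\{|u|>2C_0h\}\subset\{|u_h|>C_0h\}$, Chebyshev's inequality gives
\[
\|u\|_q^q=q(2C_0)^q\int_0^1h^{q-1}\big|\{|u|>2C_0h\}\big|\,dh
\le C\int_0^1h^{2a-1}\|u_h\|_2^2\,dh\le C\eps^2.
\]
This is the claim for $p=q$, where both values of $\kappa$ in \eqref{eq:mu} give $\mu_q=1/(1+a)$. On each of the ranges $[2,q]$ and $[q,\infty]$, the exponent $\mu_p$ is affine in $1/p$. H\"older's inequality gives the remaining cases.\qed

\subsection{Proof of Lemma \ref{lem:bump}}
The $L+1$ functions $(i/(L+1)-t)_+$, $1\le i\le L+1$, are linearly independent on $[0,1]$. So some nonzero combination $\Psi$ satisfies the $L$ moment conditions. Scale its coefficients to have absolute sum $1/(\kappa+1)$. Then $v_h\in\Sigma_{L+1,1}$.

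Define $\psi$ on $\R^\kappa$ by $\psi(y)=\Psi(y_1+\dots+y_\kappa)$ on the positive orthant and $\psi=0$ elsewhere. Writing $x=(x',x'')\in\R^\kappa\times\R^{d-\kappa}$, we have
\[
\tilde v_h(x)=h\,\psi(x'/h)\,1_{(0,1)^{d-\kappa}}(x'').
\]
This gives the $L^q$ norms in \eqref{eq:bump}. By homogeneity, $\int\psi(y)y^\beta dy$ is a multiple of $\int_0^1\Psi(t)t^{|\beta|+\kappa-1}dt$, so it vanishes for $|\beta|<L$. Contractivity of the heat semigroup for $t\le1$, and Taylor expansion of its kernel for $t\ge1$, give $\|e^{t\Delta}\psi\|_q\le C\min\{1,t^{-L/2}\}$. By scaling,
\[
\|e^{t\Delta}\tilde v_h\|_q\le Ch^{1+\kappa/q}\min\{1,(h^2/t)^{L/2}\}.
\]
Since $2s<L$, integration proves \eqref{eq:heat}. Taking $q=2$ and $s=a/2$, and using \eqref{eq:subord}, we obtain $\|v_h\|_{\tH^{-a}}\le Ch^{1+a+\kappa/2}$. Finally, Proposition \ref{prop:stab} gives $\|v_h\|_{H^{-a}(\Omega)}\ge c\|v_h\|_p^{1/\mu_p}\ge ch^{1+a+\kappa/2}$.\qed

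\begin{thebibliography}{99}

\bibitem{Barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BL} J. Bourgain and J. Lindenstrauss, Distribution of points on spheres and approximation by zonotopes, \emph{Israel J. Math.} 64 (1988), 25--31.

\bibitem{DY} K. Yu. Dorofeev and A. G. Yagola, The method of extending compacts and a posteriori error estimates for nonlinear ill-posed problems, \emph{J. Inverse Ill-Posed Probl.} 12 (2004), 627--636.

\bibitem{EMW} W. E, C. Ma and L. Wu, The Barron space and the flow-induced function spaces for neural network models, \emph{Constr. Approx.} 55 (2022), 369--406.

\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.

\bibitem{HM} B. Hofmann and P. Math\'e, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, \emph{Inverse Problems} 34 (2018), 015007.

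\bibitem{Ledoux} M. Ledoux, On improved Sobolev embedding theorems, \emph{Math. Res. Lett.} 10 (2003), 659--669.

\bibitem{LLMP} Y. Li, S. Lu, P. Math\'e and S. V. Pereverzev, Two-layer networks with the ReLU$^k$ activation function: Barron spaces and derivative approximation, \emph{Numer. Math.} 156 (2024), 319--344.

\bibitem{LM} S. Lu and P. Math\'e, Interpolation and inverse problems in spectral Barron spaces, arXiv:2502.03819.

\bibitem{Maiorov} V. E. Maiorov, On best approximation by ridge functions, \emph{J. Approx. Theory} 99 (1999), 68--94.

\bibitem{Makovoz} Y. Makovoz, Random approximants and neural networks, \emph{J. Approx. Theory} 85 (1996), 98--109.

\bibitem{MSX} T. Mao, J. W. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

\bibitem{Natterer84} F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, \emph{Applicable Anal.} 18 (1984), 29--37.

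\bibitem{Natterer} F. Natterer, \emph{The Mathematics of Computerized Tomography}, Teubner and Wiley, 1986.

\bibitem{Schoenberg} I. J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{Seidman} T. I. Seidman, Nonconvergence results for the application of least-squares estimation to ill-posed problems, \emph{J. Optim. Theory Appl.} 30 (1980), 535--547.

\bibitem{Siegel} J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

\bibitem{SX} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024), 481--537.

\bibitem{WZZ} L. Wang, Q. Zhu and Y. Zhang, Shallow neural network yields regularization for ill-posed inverse problems, arXiv:2511.16171.

\bibitem{ZWZ} Q. Zhu, L. Wang and Y. Zhang, Deep neural network yields regularization for ill-posed inverse problems, arXiv:2606.00517.

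\end{thebibliography}

\end{document}
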